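# How Much Shape Is Needed? A Sharp Trade-off Between Noise Anisotropy and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quadratically-parameterized model, label noise recovers a sparse ground truth from a large initialization and constant spherical noise does not (HaoChen et al., 2021). We ask how far from spherical the noise must be. We allow any noise whose covariance has condition number at most $\kappa$, chosen adaptively from the whole past. For small noise in dimension $d$, the sample threshold for recovery is $n=d/(\kappa+1)$, up to one sample. Above it, an explicit mixture of spherical noise and whitened label noise succeeds. Below it, every such noise fails from large initializations. We also prove a lower bound for noise of arbitrary magnitude. In particular, with $n\ll d^{2/3}/\log d$ samples, isotropic noise fails for every rule that adapts its scale, up to a doubly exponential horizon.

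## 1 Introduction

The noise in stochastic gradient descent helps decide which of many interpolating solutions is found. HaoChen, Wei, Lee and Ma (2021) showed that its covariance can make the difference between learning and overfitting. In the model $f_v(x)=\langle v^{\odot2},x\rangle$, label noise finds a sparse ground truth from a large initialization, while Langevin dynamics has no stationary distribution.

These two noises differ in two ways. Label noise has a *scale* that depends on the parameter. It also has an extreme *shape*, since its covariance has rank $n\ll d$. HaoChen et al. argue informally, in their Section 3.1, that a parameter-dependent scale alone would give a weaker bias. Their theorems do not separate the two effects, and they do not cover intermediate shapes.

This paper asks: **if the noise may depend on the parameter in any way, how anisotropic must it be for recovery from $n$ samples?**

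We measure anisotropy by the condition number $\kappa$ of the covariance. For small noise the answer is
$$(\kappa+1)\,n\approx d$$
(Theorems 2.1 and 2.2). The reason is an exact balance. Variance along the $d-n$ directions tangent to the zero-loss set increases the squared norm of the parameter. Variance along the $n$ normal directions decreases it at the same rate. The best noise therefore compares $\kappa n$ with $d-n$.

Large noise might evade this balance, because it takes the iterate far from the zero-loss set. The positive result of HaoChen et al. itself uses very large noise. Theorem 2.3 covers noise of any magnitude. It shows that the condition number must still be polynomial in $d$ when $n$ is polylogarithmic, so scale cannot replace shape.

### 1.1 Additional Related Works

Blanc et al. (2020) and Damian et al. (2021) identified the regularizer induced by label noise. For quadratic parameterizations, Li et al. (2022) reduced its sample complexity to $O(r\log d)$, and Pillaud-Vivien et al. (2022) connected it to the Lasso. Pesme et al. (2021) treated mini-batch noise. Sander et al. (2024) added full-rank multiplicative noise to it. None of these noises has a bounded condition number.

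The closest general tool is the small-noise limit of Katzenberger (1991), which Li et al. (2022) made explicit for a given state-dependent covariance on finite time intervals. We use their idea of tracking the limit point of gradient flow. Our lower bounds must hold uniformly over adaptive noises and over long times, so we prove them without passing to a limit.

Wojtowytsch (2021) studied isotropic noise whose variance scales with the loss. Larsson (2026) described candidate limits of Langevin dynamics on singular zero sets, with Bessel processes as examples. Menon et al. (2026) studied covariances with one variance along symmetry orbits and another across them. Our optimal noise has the same two-level form. These works do not relate anisotropy to sample size.

Several of our tools are classical. Gradient flow in this model is an entropic projection (see Woodworth et al., 2020). The invariant $F$ below is the Kempf–Ness minimal norm, also called capacity. Anisotropy can make a driftless walk recurrent in any dimension (Peres et al., 2013; Georgiou et al., 2016). Our anti-concentration step uses the convex comparison idea of Hajek (1985).

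## 2 Setup and Main Results

### 2.1 Setup and Backgrounds

**Model and data.** Products, powers and exponentials of vectors are coordinatewise. The ground truth $v^\star\in\{0,1\}^d$ has support $S$ of size $r$, and $u^\star=(v^\star)^2$. We assume $0\le r<n<d$. The matrix $X\in\mathbb R^{n\times d}$ has i.i.d. standard Gaussian entries and columns $a_k$. The labels are $y=Xu^\star$. The residual, training loss and test error are
$$\rho(v)=Xv^2-y,\qquad \mathcal L(v)=\tfrac1{4n}\|\rho(v)\|^2,\qquad \mathrm{err}(v)=\|v^2-u^\star\|^2 .$$
If $\|v\|^2\ge r$, then $\mathrm{err}(v)\ge(\|v\|^2-r)^2/d$.

**Geometry.** With $V=\mathrm{diag}(v)$, let
$$A(v)=XV^2X^\top,\qquad \lambda(v)=\lambda_{\min}(A(v)),\qquad P(v)=VX^\top A(v)^{-1}XV .$$
The set of overfitting solutions is $\mathcal M=\{v:\rho(v)=0,\ v^2\ne u^\star\}$. Almost surely $\lambda>0$ on $\mathcal M$ (Lemma E.1). Hence $\mathcal M$ is a manifold of dimension $d-n$, and $P$ projects onto its normal space.

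**Noisy gradient flow.** We study
$$dv_t=-\nabla\mathcal L(v_t)\,dt+dN_t,\qquad dN_t=\Sigma_t^{1/2}dB_t,\qquad v_0=\tau\mathbf 1 .$$
The covariance $\Sigma_t$ is any progressively measurable process with locally integrable trace. It may depend on the data, on the past, and even on $v^\star$.

Its *level* is $\sigma_t=\lambda_{\min}(\Sigma_t)^{1/2}$. The noise is **$\kappa$-conditioned** if
$$\sigma_t^2I\preceq\Sigma_t\preceq\kappa\sigma_t^2I\quad\text{for all }t.$$
The case $\kappa=1$ is isotropic noise with an arbitrary scale. The level may be zero, so annealing and switching the noise off are allowed.

**Overparameterization.** We use two conditions.

- **(H1)** $u^\star$ is not the only nonnegative solution of $Xu=y$.
- **(H2)** $\ker X$ contains a nonzero nonnegative vector.

If (H1) fails, every interpolator is correct and no implicit bias is needed. Condition (H2) implies (H1). By Wendel's theorem, (H2) has probability $\Pr(\mathrm{Bin}(d-1,\frac12)\ge n)$. This is $1-e^{-\Omega(d)}$ when $n\le0.49d$.

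### 2.2 Main Results

Our first result uses the $\kappa$-conditioned noise
$$\Sigma_t=\sigma_0^2\,g(v_t)^2\,Q(v_t),\qquad Q=I+(\kappa-1)P,\qquad g=\min(1,\lambda)^3, \tag{1}$$
with $\Sigma_t=0$ where $\lambda=0$. Its square root is locally Lipschitz in $v$ and uses no knowledge of $v^\star$. The term $P$ is the gradient noise produced by label perturbations with covariance proportional to $A^{-1}$.

**Theorem 2.1.** *Fix $\kappa\ge1$ and $\tau,\epsilon,\delta>0$. For almost every $X$ satisfying (H1), and all sufficiently small $\sigma_0>0$, the noise (1) has the following properties.*

1. *If $n>\frac d{\kappa+1}$, then with probability at least $1-\delta$ some iterate has $\mathrm{err}(v_t)<\epsilon$.*
2. *If $n>\frac{d+\kappa r}{\kappa+1}$, then with probability at least $1-\delta$ we have $\mathrm{err}(v_t)\to0$.*

Thus exact convergence costs at most $r$ additional samples. The next theorem shows that no small $\kappa$-conditioned noise improves on the first threshold by more than one sample.

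**Theorem 2.2.** *Suppose $n<\frac d{\kappa+1}-1$, and fix $0<p<\frac{d-(\kappa+1)(n+1)}{2\kappa}$. For almost every $X$ satisfying (H2), there is $s_*<\infty$, equal to $0$ if $v^\star=0$, with the following property. For all $s>s_*$ and $\tau,\delta>0$ there is $\sigma_0>0$ such that every $\kappa$-conditioned noise with $\sigma_t\le\sigma_0$ satisfies*
$$\Pr\big(\|v_t\|^2\le s\text{ for some }t\ge0\big)\le(s/\tau^2)^p+\delta .$$

For $\kappa=1$ the threshold is $d/2$. When $r\ll d$, this is also where (H1) starts to fail. So small isotropic noise saves essentially no samples over noiseless training.

The last theorem removes the restriction on the level. It involves the accumulated variance
$$\Lambda_t=\tau^2+\int_0^t\sigma_s^2\,ds$$
and a number $\bar\kappa\in[1,\kappa]$ with $\operatorname{tr}\Sigma_t\le\bar\kappa d\sigma_t^2$. One may always take $\bar\kappa=\kappa$.

**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. Suppose $\tau\ge1$, $n\ge\log d$ and*
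$$\kappa\bar\kappa\,(n\log d)^{3/2}\le cd .$$
*With probability at least $1-1/d$ over $X$, the following holds for every $\kappa$-conditioned noise with $\operatorname{tr}\Sigma_t\le\bar\kappa d\sigma_t^2$. With probability at least $1-e^{-cd/\kappa}$,*
$$\|v_t\|^2\ge c\,d\Lambda_t\quad\text{and}\quad\mathrm{err}(v_t)\ge c\,d\Lambda_t^2\qquad\text{for all $t$ with }\Lambda_t\le\tau^2\exp(e^{cd/\kappa}).$$

The error therefore stays of order at least $d\tau^4$ unless the norm first becomes doubly exponentially large.

For comparison, take $n\ge2r$ and $\kappa=d/(n-r)$ in (1). This noise recovers exactly and has $\kappa\bar\kappa\le6d/n$. When $n$ is polylogarithmic, as it is for label noise with constant $r$, the required value of $\kappa\bar\kappa$ is thus $\widetilde\Theta(d)$.

The theorem also shows that the bias of label noise is fragile. Let $H_t$ be any covariance of rank at most $n$, such as that of label or mini-batch noise. Add spherical noise of variance at least $C(n\log d)^{3/2}\|H_t\|/d$ per coordinate, where $C$ is a large constant and $C(n\log d)^{3/2}\le d$. Then Theorem 2.3 applies to the sum.

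## 3 Analysis Overview of Recovery (Theorem 2.1)

### 3.1 Warm-up: Tangential Variance Minus Normal Variance

Since $\nabla\mathcal L=\frac1nVX^\top\rho$, gradient flow moves within the orbit $\{ve^{X^\top w}:w\in\mathbb R^n\}$. We look for potentials that are constant on orbits, so that only the noise changes them.

For $z\in\mathbb R^n$, define
$$F_z(v)=\inf_{w\in\mathbb R^n}\Big(\sum_kv_k^2e^{a_k\cdot w}-z\cdot w\Big).$$
Let $\mathcal O_z$ be the set where $\lambda(v)>0$ and the infimum is attained. If $X\mu=z$ for some strictly positive $\mu$, then $\mathcal O_z$ contains every $v$ without zero coordinates, by coercivity.

**Lemma 3.1.** *The set $\mathcal O_z$ is open, and the minimizer $w(v)$ is smooth on it. Put $\theta=X^\top w(v)$, $D=\mathrm{diag}(e^{\theta/2})$ and $\bar v=Dv$. Then $X\bar v^2=z$, and*
$$\frac{\partial\bar v}{\partial v}=(I-P(\bar v))D,\qquad\nabla F_z=2ve^\theta,\qquad\nabla^2F_z=2D\,(I-2P(\bar v))\,D .$$

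*Proof.* The first-order condition is $X(v^2e^\theta)=z$. Its derivative in $w$ is $A(\bar v)\succ0$, so the implicit function theorem applies. With $\bar V=\mathrm{diag}(\bar v)$, it gives
$$d\theta=-2X^\top A(\bar v)^{-1}X\bar VD\,dv,\qquad\text{hence}\qquad\bar V\,d\theta=-2P(\bar v)D\,dv.$$
The envelope theorem gives $\nabla F_z$. Substitute the last identity into $d\bar v=D\,dv+\frac12\bar Vd\theta$ and $d\nabla F_z=2D^2dv+2D\bar Vd\theta$. ∎

Write $F=F_0$. For $z=y$, write $\Phi(v)=\bar v\in\mathcal M$. Both $F$ and $\Phi$ are constant on orbits. Also, $F$ is homogeneous of degree two and $F(v)\le\|v\|^2$.

On the cone $\{v\neq0:Xv^2=0\}$ we have $\theta=0$ and $F=\|v\|^2$. There the Itô drift of $F$ is
$$\tfrac12\operatorname{tr}(\Sigma\nabla^2F)=\operatorname{tr}\big(\Sigma(I-P)\big)-\operatorname{tr}(\Sigma P). \tag{2}$$
Over $I\preceq\Sigma\preceq\kappa I$, the minimum is $d-(\kappa+1)n$, attained at $\Sigma=Q$. This explains both the threshold and the choice (1).

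### 3.2 Stage 0: Reaching the Zero-Loss Set

**Lemma 3.2.** *Assume (H1). Gradient flow $\varphi_t$ from $\tau\mathbf 1$ stays positive and has $\Phi(\tau\mathbf 1)$ as a limit point. For fixed $T$, we have $\sup_{t\le T}\|v_t-\varphi_t\|\to0$ in probability as $\sigma_0\to0$, uniformly over $\kappa$-conditioned noises with $\sigma_t\le\sigma_0$.*

*Proof.* By Lemma E.1, there is a strictly positive $\mu$ with $X\mu=y$. The function $\sum_k(v_k^2-\mu_k\log v_k^2)$ has derivative $-2\|\rho\|^2/n$ along the flow. So $\varphi_t$ stays in a compact subset of the positive orthant and has a limit point with $\rho=0$. Since $\Phi(\varphi_t)$ is constant, this point is $\Phi(\tau\mathbf 1)$. The last claim follows from Doob's and Grönwall's inequalities. ∎

### 3.3 Stage 1: Recurrence

Above the threshold, (2) is negative, so the slow motion along $\mathcal M$ cannot escape to infinity. The tangential noise then explores $\mathcal M$ until it comes near the ground truth.

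**Theorem 3.3.** *Assume (H1) and $(\kappa+1)n>d$, and use the noise (1). Let $U\subset\mathbb R^d$ be open and contain $\{v\in\mathcal M:\mathrm{err}(v)<\epsilon\}$ for some $\epsilon>0$. The probability that $v_t$ enters $U$ tends to $1$ as $\sigma_0\to0$.*

The proof is in Appendix A.

### 3.4 Stage 2: Convergence to the Ground Truth

Near $v^\star$, we use the relative entropy between $u^\star$ and $\Phi(v)^2$. Its drift exceeds (2) by at most about $\kappa$ for each coordinate of $S$.

**Theorem 3.4.** *Assume (H1) and $(\kappa+1)n>d+\kappa r$, and use the noise (1). For each $\delta>0$ there is a set $U$ as in Theorem 3.3 such that, for all small $\sigma_0$ and every starting point in $U$, $\Pr(\mathrm{err}(v_t)\to0)\ge1-\delta$.*

The proof is in Appendix B.

*Proof of Theorem 2.1.* Part 1 is Theorem 3.3 with $U=\{\mathrm{err}<\epsilon\}$. For part 2, take $U$ from Theorem 3.4 with failure probability $\delta/2$. Then apply Theorem 3.3 and the strong Markov property. ∎

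## 4 Analysis Overview of the Lower Bounds (Theorems 2.2 and 2.3)

Below the threshold, $F^{-p}$ has negative drift near the cone for every $\kappa$-conditioned covariance. Adding a high power of the normalized residual gives a single supermartingale. It controls both the norm and the distance from the cone for all time. This proves Theorem 2.2 (Appendix C).

Large noise need not stay near the cone, so Theorem 2.3 requires a different argument. The gradient acts only through the $n$-dimensional path $W_t=\frac1n\int_0^t\rho(v_s)\,ds$, because
$$d\big(e^{X^\top W_t}v_t\big)=e^{X^\top W_t}\,dN_t . \tag{3}$$
If $W$ were fixed in advance, a constant fraction of the coordinates would retain variance of order $\Lambda_t$. Their total size would then be large except with probability $e^{-\Omega(d/\kappa)}$.

In reality, $W$ reacts to the noise. We show that each move of $W$ by about $n^{-1/2}$ uses a fixed amount of energy, and that the supply of energy is controlled by $\int\operatorname{tr}\Sigma_t\,dt$. Consequently, while $\Lambda_t$ grows by a constant factor, the action of $W$ on most coordinates has a description of $O(\bar\kappa(n\log d)^{3/2})$ bits. A union bound over these descriptions completes the proof (Appendix D).

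## 5 Conclusion

For small noise, anisotropy and data trade off according to $(\kappa+1)n\approx d$. Large noise with an adaptive scale does not remove the need for anisotropy.

Our results concern continuous time. We do not quantify $\sigma_0$, $s_*$ or the running time in Theorems 2.1 and 2.2. Theorem 2.3 is quantitative, but it loses a factor $\bar\kappa\sqrt n\log^{3/2}d$. Whether the sharp threshold holds at every noise magnitude remains open.

## A Proof of Stage 1 (Theorem 3.3)

In Appendices A–C, the constants $c,C>0$ may depend on the data, $\kappa$ and $p$, but not on $\sigma_0$.

**The limiting diffusion.** In the time $s=\sigma_0^2t$, the process satisfies
$$dv=-\sigma_0^{-2}\nabla\mathcal L\,ds+gQ^{1/2}dB.$$
Since $\Phi$ is constant on orbits, Itô's formula on $\mathcal O_y$ gives $d\Phi(v)=\alpha(v)\,dB+\beta(v)\,ds$, where
$$\alpha=g\,(\partial\Phi)Q^{1/2},\qquad\beta_k=\tfrac12g^2\operatorname{tr}(Q\nabla^2\Phi_k).$$
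These coefficients are locally Lipschitz.

Let $Z$ be the diffusion on $\mathcal M$ started at $z_0=\Phi(\tau\mathbf 1)$ with generator $f\mapsto\frac12g^2\operatorname{tr}(Q\nabla^2(f\circ\Phi))$. By the chain rule, it solves $dZ=\alpha(Z)\,dB+\beta(Z)\,ds$. Pathwise uniqueness lets us drive it by the same $B$. By Lemma 3.1 its covariance is $g^2(I-P)$, so it is elliptic on $\mathcal M$.

**The limit enters $U$ almost surely.** The set $\mathcal M\setminus U$ is closed in $\mathbb R^d$. If it is unbounded, then (H2) holds. Moreover, since $Xz^2=y$ on $\mathcal M$, all its points of large norm lie in any prescribed cone $\mathcal C_\eta$ of Lemma E.2.

By that lemma, (2), and the identity $F\circ\Phi=F$, there is $R$ with the following property. While $\|Z\|\ge R$, we have $F(Z)\ge\|Z\|^2/2$, and $F(Z)$ has drift at most $-c$. Hence, until it enters $U$, the process $Z$ does not explode and keeps returning to the compact set
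$$K_R=\{z\in\mathcal M\setminus U:\|z\|\le R\}.$$
This is also true, trivially, if $\mathcal M\setminus U$ is bounded.

Each $z\in K_R$ is joined to $U$ by a path in $\mathcal M$: take square roots of $(1-h)z^2+hu^\star$ for $0\le h<1$, keeping the signs of $z$. By ellipticity, $Z$ started at $z$ enters $U$ within unit time with positive probability. This probability is lower semicontinuous in $z$, so it is bounded below on $K_R$. The strong Markov property proves the claim.

**The iterate follows the limit.** This is Katzenberger's argument, which we include for completeness. Choose $T$ and a compact $K\subset\mathcal M$ such that, with probability close to one, $Z$ enters $U$ before time $T$ and before leaving $K$. Let $K'\subset\mathcal O_y$ be a compact neighborhood of $K$.

By Lemma 3.2, we may restart the clock so that the initial value of $v$ tends to $z_0$ in probability. Stop both processes at time $T$, or earlier if $v$ leaves $K'$ or $Z$ leaves $K$.

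On $K'$ we have $\lambda\ge c$. Gradient flow gives $\dot\rho=-\frac2nA\rho$, so the drift of $\|\rho\|^4$ is at most
$$-c\sigma_0^{-2}\|\rho\|^4+C\|\rho\|^2\le C\sigma_0^2 .$$
The maximal inequality gives $\sup\|\rho\|\to0$ in probability. By compactness, also $\sup\|v-\Phi(v)\|\to0$.

Doob's and Grönwall's inequalities, applied to $\Phi(v)-Z$, now give $\sup\|v-Z\|\to0$ in probability. In particular, with probability tending to one, $v$ does not leave $K'$ first. Since $U$ is open, the theorem follows. ∎

## B Proof of Stage 2 (Theorem 3.4)

For $v\in\mathcal O_y$ with no zero coordinate in $S$, put $\bar u=\Phi(v)^2$ and
$$G(v)=\sum_{k\notin S}\bar u_k+\sum_{k\in S}(\bar u_k-1-\log\bar u_k)=F_y(v)-r-\sum_{k\in S}\log v_k^2 .$$
This function is positive and constant on orbits. For a small $\eta>0$, consider the region
$$\mathcal D=\{v:G\le\eta,\ \|\rho\|\le\eta G\}.$$

**Lemma B.1.** *For small $\eta$, the following hold on $\mathcal D$, with constants independent of $\eta$:*
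$$cG\le\lambda\le CG,\qquad\|\theta\|_\infty\le C\eta,\qquad\mathrm{err}\le CG^2,$$
$$\|\nabla G\|^2\le CG,\qquad\|\nabla^2G\|\le C,\qquad\tfrac12\operatorname{tr}(Q\nabla^2G)\le-c .$$

*Proof.* Let $\xi=\|\bar u_{S^c}\|_1\le G$. We have $X_S(\bar u_S-\mathbf 1)=-X_{S^c}\bar u_{S^c}$, and $X_S$ is injective. Hence $\|\bar u_S-\mathbf 1\|\le C\xi$ and $G\le2\xi$.

Fix a small $\xi_0>0$ and take $\eta<\xi_0$. The point $u'=u^\star+(\xi_0/\xi)(\bar u-u^\star)$ lies in the compact set
$$\{u\ge0:Xu=y,\ \|u_{S^c}\|_1=\xi_0\}.$$
On this set, $X\,\mathrm{diag}(u)X^\top\succeq cI$ by Lemma E.1. Since $\bar u\ge(\xi/\xi_0)u'$, we get $\lambda(\bar v)\ge cG$. Testing $A(\bar v)$ on a unit vector orthogonal to $\{a_k\}_{k\in S}$ gives $\lambda(\bar v)\le CG$.

Next, $\rho=X(\bar u(e^{-\theta}-1))$. Using $x(1-e^{-x})\ge x^2/(1+|x|)$,
$$\|w\|\|\rho\|\ge\sum_k\bar u_k\theta_k(1-e^{-\theta_k})\ge\frac{\lambda(\bar v)\|w\|^2}{1+C\|w\|}.$$
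Thus $\|w\|\le C\eta$. The bounds on $\theta$ and $\lambda(v)$ follow. The bound on $\mathrm{err}$ follows from $X_S(v_S^2-\mathbf 1)=\rho-X_{S^c}v_{S^c}^2$.

By Lemma 3.1, $\partial_kG=2v_ke^{\theta_k}$ off $S$, and $\partial_kG=2(\bar u_k-1)/v_k$ on $S$. So $\|\nabla G\|^2\le CG$.

Finally, $D=I+O(\eta)$ maps the range of $P(v)$ onto that of $P(\bar v)$. With $I_S$ the coordinate projection onto $S$, Lemma 3.1 therefore gives
$$\tfrac12\nabla^2G=I-2P(v)+I_S+O(\eta).$$
Hence $\frac12\operatorname{tr}(Q\nabla^2G)\le d-(\kappa+1)n+\kappa r+O(\eta)\le-c$. ∎

*Proof of Theorem 3.4.* Fix such an $\eta$. On $\mathcal D$, the function $g$ is comparable to $G^3$, and $G(v_t)$ has drift at most $-c\sigma_0^2g^2$.

Put $q=\rho/G$. Then $\|\nabla q\|\le C/G$ and $\|\nabla^2q\|\le C/G^2$. Since the gradient does not change $G$, the drift of $\|q\|^4$ is at most
$$-cG\|q\|^4+C\sigma_0^2g^2\frac{\|q\|^2}{G^2}\le C\frac{\sigma_0^4g^4}{G^5}\le C\sigma_0^4g^2 .$$
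For small $\sigma_0$, it follows that
$$\Psi=G/\eta+\|q\|^4/\eta^4$$
is a nonnegative local supermartingale until the process leaves $\mathcal D$.

We may assume $\delta<1$. Take $U=\{\Psi<\delta\}$. This open set has the required form, since $q=0$ on $\mathcal M$. From $U$, the probability that $\Psi$ ever reaches $1$ is at most $\delta$.

By Lemma B.1, each set $\mathcal D\cap\{G\ge\eta'\}$ with $\eta'>0$ is compact in the domain of $G$. So while $\Psi<1$, the process can leave $\mathcal D$ only at a point with $v^2=u^\star$. Such a point is absorbing.

It remains to consider paths that never leave $\mathcal D$. The stopped supermartingale $G$ converges, and its drift bound gives $\int g^2\,dt<\infty$. Therefore $G\to0$ on these paths, and so $\mathrm{err}\to0$. ∎

## C Proof of Theorem 2.2

At a unit vector with $Xv^2=0$, we have $Pv=0$, and Lemma 3.1 gives
$$\tfrac12\nabla^2F^{-p}=-p\big(I-2P-2(p+1)vv^\top\big).$$
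The matrix in parentheses has eigenvalue $1$ with multiplicity $d-n-1$, eigenvalue $-1$ with multiplicity $n$, and eigenvalue $-(2p+1)$ once. For every $I\preceq\Sigma\preceq\kappa I$, its trace against $\Sigma$ is at least
$$d-n-1-\kappa(n+2p+1)>0 .$$

By Lemma E.2 and homogeneity, there is $\eta>0$ such that on $\mathcal C_{2\eta}$ we have $\lambda\ge cF$ and $F\ge\|v\|^2/2$, and every $\kappa$-conditioned noise gives
$$\text{drift of }F^{-p}\le-c\,\sigma_t^2F^{-p-1}. \tag{4}$$

Set $s_*=\|y\|/\eta$. For $s>s_*$, the region
$$\mathcal R=\{F\ge s,\ \|\rho\|\le\eta F\}$$
is contained in $\mathcal C_{2\eta}$. On it, $q=\rho/F$ satisfies $\|\nabla q\|^2+\|\nabla^2q\|\le C/F$.

Fix an integer $j\ge2$ with $2j-1\ge p+1$. Maximizing over $\|q\|$ gives
$$\text{drift of }\|q\|^{2j}\le-cF\|q\|^{2j}+\frac{C\sigma_t^2}F\|q\|^{2j-2}\le C\sigma_t^{2j}F^{1-2j}. \tag{5}$$
For small $\sigma_0$, (4) and (5) show that
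$$\Psi=(s/F)^p+(\|q\|/\eta)^{2j}$$
is a nonnegative supermartingale until the process leaves $\mathcal R$. On the boundary of $\mathcal R$, we have $\Psi\ge1$.

We may assume $\tau^2>s$. By (H2), every $w$ has $a_k\cdot w\ge0$ for some $k$. Hence $\|\varphi_t\|^2\ge F(\varphi_t)=F(\tau\mathbf 1)\ge\tau^2$.

Choose $T$ with $\rho(\varphi_T)$ sufficiently small. By Lemma 3.2, for small $\sigma_0$, the following hold with probability at least $1-\delta/2$:

- $\|v_t\|^2>s$ on $[0,T]$;
- $v_T\in\mathcal R$ and $\Psi(v_T)\le(s/\tau^2)^p+\delta/2$.

Given the past at time $T$, the probability that $\Psi$ later reaches $1$ is at most $\Psi(v_T)$. If it never does, then $\|v_t\|^2\ge F(v_t)>s$ for all $t\ge T$. ∎

## D Proof of Theorem 2.3

All constants in this section are absolute. We take $c$ in the hypothesis sufficiently small, which also forces $d$ to be large. Fix $X$ satisfying Lemma E.3, with its constant $C_0$. Put
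$$b=\sqrt{2C_0n}\ge\max_k\|a_k\|,\qquad\gamma=\frac1{10b},\qquad c_0=10^{-6},$$
and
$$\zeta=\inf\{t:\lambda(v_t)\le c_0d\Lambda_t\}.$$
Lemma E.3(ii) gives $\lambda(v_0)\ge d\tau^2/16$, so $\zeta>0$. For $t\le\zeta$,
$$\|v_t\|^2\ge\frac{\operatorname{tr}A(v_t)}{b^2}\ge\frac{c_0}{2C_0}\,d\Lambda_t .$$
Since $r<n\le cd$, both conclusions of the theorem hold up to time $\zeta$. We must show that $\zeta$ is unlikely to occur within the horizon.

### D.1 The path $W$ makes few moves

Divide time into *pieces* $[t_i,t_{i+1}]$, starting from $t_0=0$. On piece $i$, let
$$\theta(t)=X^\top(W_t-W_{t_i}),\qquad m^i(t)=\int_{t_i}^te^{\theta(s)}dN_s,$$
$$\lambda_i=c_0d\Lambda_{t_i},\qquad E_i=\lambda_i\gamma^2/1000 .$$
The piece ends when $\|W_t-W_{t_i}\|=\gamma$ or $\|m^i(t)\|^2=E_i$. By continuity, the $t_i$ do not accumulate. Within a piece, $\|\theta\|_\infty\le0.1$, and (3) gives $v_t=e^{-\theta(t)}(v_{t_i}+m^i(t))$. Write $\rho_t=\rho(v_t)$.

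**Lemma D.1.** *Every piece completed by time $\zeta$ satisfies*
$$\int_{t_i}^{t_{i+1}}\|\rho_t\|\,\|dW_t\|+\|m^i(t_{i+1})\|^2\ge E_i .$$

*Proof.* We may assume that the piece ends with $\|W_{t_{i+1}}-W_{t_i}\|=\gamma$.

Take times $s<t$ in the piece, and put $\Delta=W_t-W_s$ and $\vartheta=X^\top\Delta$. Then $v_t=e^{-\vartheta}(v_s+m)$, where $m=e^{-\theta(s)}(m^i(t)-m^i(s))$. We have $\|\vartheta\|_\infty\le0.2$ and $\|m\|^2\le5E_i$. Therefore
$$\begin{aligned}\Delta\cdot(\rho_s-\rho_t)&=\sum_k\vartheta_k\big[v_{s,k}^2-e^{-2\vartheta_k}(v_{s,k}+m_k)^2\big]\\&\ge\sum_k\big[1.4\,\vartheta_k^2v_{s,k}^2-3|\vartheta_kv_{s,k}m_k|-0.3\,m_k^2\big]\\&\ge\sum_k\big[\vartheta_k^2v_{s,k}^2-6m_k^2\big]\ \ge\ \lambda_i\|\Delta\|^2-30E_i .\end{aligned}$$
If $\|\Delta\|\ge\gamma/4$, the last expression is at least $\lambda_i\|\Delta\|^2/2$. In that case $\|\rho_s-\rho_t\|\ge\lambda_i\gamma/8$.

So the values of $W$ at times when $\|\rho\|<\lambda_i\gamma/16$ form a set of diameter at most $\gamma/4$. The distance $\|W_t-W_{t_i}\|$ sweeps all of $[0,\gamma]$. Hence $W$ travels a length of at least $3\gamma/4$ while $\|\rho\|\ge\lambda_i\gamma/16$. The integral is at least $3\lambda_i\gamma^2/64\ge E_i$. ∎

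**Lemma D.2.** *Fix $\ell\ge\tau^2$. With probability at least $1-e^{-d/(11\kappa)}$, at every $t\le\zeta$ with $\Lambda_t\le4\ell$, at most $C\bar\kappa n$ completed pieces have $\Lambda_{t_i}\ge\ell$.*

*Proof.* Let $I=I(t)$ be the index of the current piece, and define
$$R_t=E_0+\|v_t\|^2+2y\cdot W_t+2\int_0^t\|\rho_s\|\,\|dW_s\|+\sum_{i\le I}\|m^i(t\wedge t_{i+1})\|^2 .$$
Lemma E.3(i) gives $\|y\|\le Cn\sqrt{\log d}$. By the hypothesis of the theorem, $2\|y\|\gamma\le E_0/2$. Also $\|W_t\|\le(I+1)\gamma$. So Lemma D.1 gives, for $t\le\zeta$,
$$R_t\ge\|v_t\|^2+\|m^I(t)\|^2+\tfrac12\sum_{i<I}E_i . \tag{6}$$

The gradient changes $\|v\|^2$ by $-2(\rho+y)\cdot dW$, and $\rho\cdot dW=\|\rho\|\|dW\|$. Thus the gradient terms in $dR$ cancel. The remaining drift is at most $3\bar\kappa d\,d\Lambda_t$. The martingale part is $2(v+e^\theta m^I)\cdot dN$, whose quadratic variation is at most $9\kappa R_t\,d\Lambda_t$ by (6).

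While $\Lambda_t\le4\ell$, the sum of $R_0$ and the total drift is at most $12\bar\kappa d\ell$. For $R$ to reach $25\bar\kappa d\ell$, the martingale must reach $13\bar\kappa d\ell$ with quadratic variation at most $900\kappa\bar\kappa d\ell^2$. By the exponential martingale inequality, this has probability at most $e^{-d/(11\kappa)}$.

Otherwise, (6) gives $\sum_{i<I}E_i\le50\bar\kappa d\ell$. Each counted piece has $E_i=\Omega(d\ell/n)$, which proves the lemma. ∎

### D.2 A short description of the path

Fix $\ell\in\{\tau^2,2\tau^2,4\tau^2,\dots\}$, and let $s_0$ be the first time at which $\Lambda_t=\ell$. Put $h_*=\tau^2$ if $\ell=\tau^2$, and $h_*=0$ otherwise. The events
$$\mathcal E_\ell=\{\zeta<\infty,\ \ 2\ell-h_*\le\Lambda_\zeta<4\ell\}$$
cover $\{\zeta<\infty\}$. We bound the probability that $\mathcal E_\ell$ and the conclusion of Lemma D.2 both hold.

Starting with the piece that contains $s_0$, group the pieces into *blocks* of $q=\lfloor\sqrt{n/\log d}\rfloor$ consecutive pieces. Number the blocks met by time $\zeta$ as $j=0,\dots,J$. Then
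$$J+1\le J_{\max}:=C\bar\kappa\sqrt{n\log d}.$$

Call a coordinate $k$ *bad* in a block if
$$\sum_i|a_k\cdot(W_{t_{i+1}}-W_{t_i})|>\tfrac12,$$
where the sum is over the pieces of that block completed by time $\zeta$. If $T$ is the set of such coordinates, then $|T|/2\le q\gamma\sqrt{|T|}\,\|X_T\|$. Lemma E.3(i) gives
$$\frac{|T|}4\le\frac{n+|T|\log d}{200\log d},$$
so $|T|\le n/\log d$. Let $\mathcal B$ be the union of these sets over all blocks. Then $|\mathcal B|\le J_{\max}n/\log d\le d/20$.

Let $w_j$ be the nearest point of $d^{-1}\mathbb Z^n$ to the value of $W$ at the start of block $j$. Then $\|w_j-W_{s_0}\|\le d$. For $k\notin\mathcal B$ and all $t\le\zeta$ in block $j$,
$$|a_k\cdot(W_t-w_j)|\le0.5+0.1+b\sqrt n/d<\log2 . \tag{7}$$

Let $h_j(t)$ be the increase of $\Lambda$ during the part of block $j$ that lies in $[s_0,t]$. Round $h_j(\zeta)$ down to an element $\hat h_j$ of $\{0\}\cup\{2^{2-i}\ell:0\le i\le d^3\}$. On $\mathcal E_\ell$ we have $h_*+\sum_jh_j(\zeta)\ge\ell$, so
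$$\hat h_j\le h_j(\zeta)\le2\hat h_j+2^{2-d^3}\ell,\qquad h_*+\sum_j\hat h_j\ge\ell/3 . \tag{8}$$

Finally, fix a $\frac1{4b}$-net of the unit sphere in $\mathbb R^n$ of size at most $(Cb)^n$. Let $e$ be a net point within $\frac1{4b}$ of a bottom unit eigenvector of $A(v_\zeta)$.

The *description* of the path is $(J,(w_j),(\hat h_j),\mathcal B,e)$. Given the past at time $s_0$, it belongs to a fixed set whose cardinality has logarithm
$$O(J_{\max}\,n\log d)=O\big(\bar\kappa(n\log d)^{3/2}\big). \tag{9}$$

### D.3 Each description is unlikely

**Lemma D.3.** *Given the past at time $s_0$, the probability that $\mathcal E_\ell$ occurs with any one fixed description from this set is at most $e^{-d/(3000\kappa)}$.*

*Proof.* **Choosing the coordinates.** Define the deterministic weights
$$\omega_{kj}=e^{a_k\cdot(w_j-w_J)},\qquad\nu_k^2=h_*\omega_{k0}^2+\sum_j\hat h_j\omega_{kj}^2 .$$
By Jensen's inequality and (8), $\nu_k^2\ge(\ell/3)e^{2a_k\cdot z}$. Here $z$ is a weighted average of the vectors $w_j-w_J$ and does not depend on $k$. Let
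$$K=\{k\notin\mathcal B:\ a_k\cdot z\ge0,\ |a_k\cdot e|\ge\tfrac12\}.$$
Lemma E.3(ii) gives $|K|\ge d/5$. For $k\in K$, we have $\nu_k^2\ge\ell/3$.

**Clipped martingales.** During block $j\le J$, let $f_k(t)$ be $e^{a_k\cdot(W_t-w_J)}$ clipped to $[\omega_{kj}/2,\,2\omega_{kj}]$. After block $J$, set $f_k=0$. For $k\in K$ and $t\ge s_0$, put
$$Y_k(t)=\frac1{\nu_k}\Big(f_k(s_0)v_{s_0,k}+\int_{s_0}^tf_k\,dN_k\Big),$$
$$H_k(t)=10^{-4}+\frac1{4\nu_k^2}\sum_j\omega_{kj}^2\big(\hat h_j-h_j(t)\big)_+ .$$
These processes are adapted whether or not the fixed description turns out to be the true one. They satisfy
$$d\langle Y_k\rangle\ge-dH_k,\qquad Y_k(s_0)^2+H_k(s_0)\ge\tfrac14 .$$
The second inequality uses $v_{s_0}=\tau\mathbf 1$ when $h_*>0$.

**Convex comparison.** Let $\psi(x,H)=\mathbb E|x+\sqrt H\,\xi|$, with $\xi$ standard Gaussian. Then $\psi_H=\frac12\psi_{xx}\ge0$ and $|\psi_x|\le1$. Also
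$$|x|+\sqrt H\ \ge\ \psi(x,H)\ \ge\ \max\big(|x|,\sqrt{2H/\pi}\big)\ \ge\ 0.62\sqrt{x^2+H}.$$
Itô's formula gives
$$\sum_{k\in K}\psi(Y_k(t),H_k(t))\ge0.31|K|+M_t,$$
where $M$ is a continuous local martingale started at zero. Since $\Sigma_t\preceq\kappa\sigma_t^2I$,
$$\langle M\rangle_t\le4\kappa\sum_{k\in K}\nu_k^{-2}\sum_j\omega_{kj}^2h_j(t).$$

**Evaluation at $\zeta$.** Suppose that $\mathcal E_\ell$ occurs with this description. By (8), $H_k(\zeta)=10^{-4}$ and $\langle M\rangle_\zeta\le12\kappa|K|$. The additive error in (8) is negligible here because $\omega_{kj}\le e^{2bd}$.

If also $M_\zeta\ge-0.2|K|$, then $\sum_K|Y_k(\zeta)|\ge0.1|K|$. By Cauchy–Schwarz, $\sum_KY_k(\zeta)^2\ge d/500$.

By (7), no clipping has occurred on $K$. So (3) gives $|v_{\zeta,k}|\ge\nu_k|Y_k(\zeta)|/2$. Each $a_k$ with $k\in K$ has inner product at least $\frac14$ in absolute value with the bottom eigenvector. Hence
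$$\lambda(v_\zeta)\ge\frac1{16}\cdot\frac\ell{12}\cdot\frac d{500}>4c_0d\ell>c_0d\Lambda_\zeta .$$
This contradicts the definition of $\zeta$.

The event therefore forces $M$ to reach $-0.2|K|$ with quadratic variation at most $12\kappa|K|$. This has probability at most $e^{-|K|/(600\kappa)}\le e^{-d/(3000\kappa)}$. ∎

*Proof of Theorem 2.3.* By hypothesis, (9) is at most $d/(6000\kappa)$. Lemmas D.2 and D.3 and a union bound give
$$\Pr(\mathcal E_\ell)\le2e^{-d/(6000\kappa)}.$$
There are $O(e^{cd/\kappa})$ values of $\ell$ up to $\tau^2\exp(e^{cd/\kappa})$. Summing over them proves the theorem for small $c$. ∎

## E Helper Lemmas

**Lemma E.1.** *Almost surely, $\lambda>0$ on $\mathcal M$ and on $\{v\ne0:Xv^2=0\}$. Moreover, (H1) implies that $Xu=y$ has a strictly positive solution, and (H2) implies that $Xu=0$ has one.*

*Proof.* Almost surely, any $n$ columns of $X$ are independent. Almost surely, also $y\notin\mathrm{span}\{a_k\}_{k\in T}$ whenever $|T|<n$ and $S\not\subset T$.

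So every solution $u\ne u^\star$ of $Xu=y$ has at least $n$ nonzero coordinates. The same holds for every nonzero solution of $Xu=0$. The corresponding columns span $\mathbb R^n$, which gives $\lambda>0$.

Given such a nonnegative solution, raise its zero coordinates slightly and correct the resulting error on its support. This gives a strictly positive solution. ∎

**Lemma E.2.** *Assume (H2), and let $\mathcal C_\eta=\{v\ne0:\|Xv^2\|\le\eta\|v\|^2\}$. Any neighborhood of the unit vectors of $\mathcal C_0$ contains the unit vectors of $\mathcal C_\eta$ for small $\eta$. In particular, for small $\eta$ we have $\mathcal C_\eta\subset\mathcal O_0$, and on $\mathcal C_\eta$,*
$$\lambda(v)\ge c\|v\|^2,\qquad F(v)\ge\|v\|^2/2,$$
*where $c>0$ depends on $X$.*

*Proof.* The first claim follows from compactness of the sphere. On the unit vectors of $\mathcal C_0$, we have $\lambda>0$, $w=0$ and $F=1$. Continuity and homogeneity give the rest. ∎

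**Lemma E.3.** *There are absolute constants $C_0,c>0$ such that, if $\log d\le n\le cd$, the following hold with probability at least $1-1/d$.*

*(i) For every $T\subset[d]$, $\|X_T\|^2\le C_0(n+|T|\log d)$.*

*(ii) For every $z\in\mathbb R^n$ and every unit vector $e$, at least $d/4$ indices satisfy $a_k\cdot z\ge0$ and $|a_k\cdot e|\ge\frac12$.*

*Proof.* For (i), use the Gaussian bound $\Pr(\|X_T\|>\sqrt n+\sqrt{|T|}+x)\le e^{-x^2/2}$ with $x^2=6|T|\log d$. A union bound over nonempty $T$ gives failure probability at most $2/d^2$.

For (ii), by symmetry each set $\{a:a\cdot z\ge0,\ |a\cdot e|\ge\frac12\}$ has Gaussian measure at least $0.3$. These sets form a class of VC dimension $O(n)$. By the Vapnik–Chervonenkis inequality, all their empirical measures are within $0.05$ of their Gaussian measures, except with probability $e^{-\Omega(d)}$. ∎
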